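# Source Separation with Lateral Connections: Stability Conditions and Relaxation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear mixture of $N$ independent sources can be separated by a feedforward network, or by a recurrent network whose cells each receive one input and interact through lateral connections. The two architectures can be given the same fixed points, and are often treated as equivalent. The recurrent network, however, has to relax to its fixed point.

In this paper we determine how long this takes. For a random orthogonal or Gaussian mixture, the fastest separating network that tolerates a small fixed error on its time constants has relaxation time $\exp(\Theta(N/\ln N))$. This holds although the order, signs and scales of the outputs, and the time constants themselves, are all optimized. The lower bound is a case of a general trade-off between speed and robustness. We also show that, for a typical large mixture, neither the Herault-Jutten network nor the lateral network placed after whitening has any stable separating state.

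## Introduction

Blind source separation (**BSS**) has been associated with lateral connections since the network of Herault and Jutten [8]. There, each captor drives one cell, and each cell subtracts from its input a combination of the activities of the others. If the activities settle, the network applies the inverse of its coupling matrix to the signal. Much of the later theory was developed for feedforward networks, which apply a matrix directly.

Nadal and Parga [15] relate the two architectures in their discussion of adaptive algorithms. A feedforward matrix $J$ corresponds to the lateral matrix $\mathcal L=J^{-1}$, provided the lateral dynamics converges. After whitening, $J$ is orthogonal and $\mathcal L$ is its transpose, so that even the learning rules agree.

We ask what the proviso costs. The answer is not obvious, because BSS leaves much freedom. Sources may be recovered in any order and with any signs and scales, and each choice gives $\mathcal L$ a different spectrum. A classical theorem of Fisher and Fuller [6, 1] implies that some choice is stable. It does not say whether some choice is fast.

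We show that, for a typical mixture, no robust choice is fast, and we find the order of the exponent. The problem is stated in section 1. Section 2 gives the lower bounds and their consequences for the networks of [8] and [15]. In section 3 we construct stable networks, first for every mixture and then, with the optimal order of the exponent, for typical ones. We compare with earlier work at the end of that section. The two longer proofs are in the Appendices.

## 1 Linear mixtures and lateral connections

### 1.1 Statement of the problem

The input is $\mathbf S=M\boldsymbol\sigma$, where $M$ is a real invertible $N\times N$ matrix and the sources $\sigma_a$ are independent, with unit variance. The input is held fixed while the activities evolve according to

$$\tau_i\frac{du_i}{dt}=-\sum_{j}\mathcal L_{ij}u_j+S_i,\qquad i=1,\dots,N. \tag{1}$$

In [15] all the time constants $\tau_i$ equal 1. We allow arbitrary positive values, and write $\tau$ for their diagonal matrix.

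The fixed point of (1) is $\mathbf h=\mathcal L^{-1}\mathbf S$. We call the network *separating* if

$$\mathcal L=M\Pi, \tag{2}$$

where $\Pi$ is a *monomial* matrix, that is, a permutation times an invertible diagonal matrix. Convergence is governed by

$$\mathcal A=\tau^{-1}\mathcal L .$$

The network, or the matrix $\mathcal A$, is *stable* if all the eigenvalues $\lambda_i$ of $\mathcal A$ have positive real part.

### 1.2 Speed and robustness

Multiplying $\mathcal A$ by a positive number only changes the unit of time. We therefore measure the decay time of the slowest mode against the fastest rate in the network. The *relaxation time* and the *overshoot* of a stable network are

$$T=\frac{\|\mathcal A\|}{\min_i\operatorname{Re}\lambda_i},\qquad K=\sup_{t\ge0}\|e^{-t\mathcal A}\|, \tag{3}$$

where $\|\cdot\|$ is the operator norm.

For $0<\delta<1$, the network is *$\delta$-tolerant* if it stays stable when each rate $1/\tau_i$ is changed by a relative amount at most $\delta$. Equivalently, $\mathcal A\Gamma$ is stable for every diagonal $\Gamma$ with $\|\Gamma-1\|\le\delta$. Such errors do not move the fixed point. We write $T^*_\delta(M)$ for the infimum of $T$ over all $\delta$-tolerant separating networks.

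Two benchmarks are useful.

1. The feedforward network $d\mathbf u/dt=-\mathbf u+M^{-1}\mathbf S$ separates with $T=K=1$, and is $\delta$-tolerant for every $\delta<1$.
2. Lateral connections *whiten* easily. The matrix $\mathcal L=(MM^T)^{1/2}$, with $\tau=1$, gives uncorrelated outputs. It is $\delta$-tolerant for every $\delta<1$, and $T=\operatorname{cond}(M)=\|M\|\|M^{-1}\|$.

A *random orthogonal* matrix is Haar distributed, and a *Gaussian* matrix has independent standard normal entries. The letters $c,C$ denote positive absolute constants that may change from line to line. In probabilistic statements $N$ is large, and "w.h.p." means with probability tending to 1. We use the fact that a Gaussian matrix has norm, inverse norm and condition number at most $N^2$ w.h.p. [4].

## 2 Obstructions to fast separation

### 2.1 A trade-off between speed and robustness

**Theorem 1** *Let $M=M_0U$, where $M_0$ is any fixed invertible matrix and $U$ is random orthogonal. With probability at least $1-e^{-N/2}$, every stable separating network has the following properties:*

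- *(i) if it is $\delta$-tolerant, then*
$$\ln(eT)\,\ln(N/\delta)\ \ge\ cN; \tag{4}$$
- *(ii) its overshoot satisfies*
$$\ln(eT)\,\ln(NK)\ \ge\ cN. \tag{5}$$

The proof rests on an estimate for a single random matrix. For $r\ge1$, let $\mathcal S_r$ be the set of real $N\times N$ matrices $X$ all of whose eigenvalues satisfy

$$\operatorname{Re}\lambda>-|\lambda|/5,\qquad |\lambda|<e^r|\det X|^{1/N}. \tag{6}$$

**Lemma 1** *Let $X$ be a random matrix such that $OX$ has the same law as $X$ for every orthogonal $O$. Then*

$$\mathbb P(X\in\mathcal S_r)\le\exp\big(CN\ln N-cN^2/r\big). \tag{7}$$

Both statements are proved in Appendix A. In outline, eigenvalues of comparable modulus repel one another, so confining $n$ of them to a sector costs a factor $e^{-cn^2}$. With only $r$ scales available, the total cost is $e^{-cN^2/r}$. On the other hand, a robust network can be rounded to one of about $(N/\delta)^{CN}$ candidates. Comparing the two quantities gives (4).

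We add three remarks.

1. The theorem holds for every input covariance $M_0M_0^T$. By conditioning, it also covers Gaussian $M$.
2. If either $1/\delta$ or $K$ is polynomial in $N$, then $\ln T$ is at least of order $N/\ln N$. Conversely, polynomial $T$ requires at least of order $N/\ln N$ exact digits in the time constants.
3. Without any robustness assumption, $\max(T,K)\ge e^{c\sqrt N}$.

### 2.2 Networks with no stable separating state

In the networks of [8] and [15] the scales of the outputs are prescribed. Stability is then lost altogether, even with exact couplings.

**Theorem 2** *Let $\tau=1$. Then, w.h.p.:*

- *(i) if $M$ is random orthogonal or Gaussian, no separating network with unit variance outputs is stable;*
- *(ii) if $M$ is Gaussian, no separating network of Herault-Jutten type, that is with $\mathcal L_{ii}=1$ for all $i$, is stable.*

We deduce this directly from Lemma 1. In case (i), $\Pi$ is one of the $2^NN!$ signed permutations. If $\operatorname{cond}(M)\le N^2$ and $M\Pi$ is stable, then $M\Pi\in\mathcal S_{3\ln N}$. A union bound with (7) proves (i).

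In case (ii) the scales depend on $M$, so a change of variables is needed. Let $\Omega$ be the event that $\operatorname{cond}(M)\le N^2$ and $N^{-3}\le|M_{ij}|\le3\sqrt{\ln N}$ for all $i,j$. It holds w.h.p. and is invariant under permutations of the columns. There is one candidate network per permutation. It therefore suffices to bound by $o(1/N!)$ the probability that $\Omega$ holds and

$$Y=MD,\qquad D=\operatorname{diag}(1/M_{jj}),$$

is stable.

Condition on $D$, and let $p_0$ be the density of the off-diagonal entries of $Y$. Let $p$ be the density of $GD$, where $G$ is a new Gaussian matrix. For $s\in[0,N^{-20}]^N$, put

$$\Psi(Y,s)=VYV^{-1}+s_1\mathbf 1,\qquad V=\mathbf 1+\sum_{j\ge2}s_j\,\mathbf e_1\mathbf e_j^T,$$

where the $\mathbf e_j$ are the coordinate vectors. For distinct $j,k\ge2$,

$$\Psi_{j1}=Y_{j1},\quad \operatorname{tr}\Psi=N(1+s_1),\quad \Psi_{jj}=1+s_1-Y_{j1}s_j,\quad \Psi_{jk}=Y_{jk}-Y_{j1}s_k .$$

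Moreover $\Psi_{1k}-Y_{1k}$ does not depend on the off-diagonal entries of the first row of $Y$. This system is triangular. Hence $\Psi$ is injective, with Jacobian $N\prod_{j\ge2}|Y_{j1}|\ge N^{-4N}$ on $\Omega$.

On $\Omega$ the entries of $(\Psi-Y)D^{-1}$ are $O(N^{-14})$. Writing $\varphi$ for the normal density, we get

$$p(\Psi)\ge\tfrac12p(Y)=\tfrac12p_0(Y)\prod_j|M_{jj}|\varphi(M_{jj})\ge N^{-CN}p_0(Y).$$

Suppose in addition that $Y$ is stable. Its condition number is at most $N^6$, and its spectral radius is at least 1 because its trace is $N$. The eigenvalues of $\Psi$ are those of $Y$ shifted by $s_1$, so $\Psi\in\mathcal S_{7\ln N}$. Integrating over $Y$ and $s$ gives

$$\mathbb P(\Omega,\ Y\text{ stable}\mid D)\le N^{CN}\,\mathbb P(GD\in\mathcal S_{7\ln N}\mid D)\le e^{-cN^2/\ln N},$$

which proves (ii).

## 3 Construction of stable networks

In this section $\tau=1$. We may permute the rows of $M$ freely. Indeed, for a permutation $P$, the matrices $PM\Pi$ and $M\Pi P$ differ only by a relabeling of the cells.

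### 3.1 Using a hierarchy of time scales

Fisher and Fuller stabilize a matrix by giving each cell its own time scale. We need a quantitative version of their idea, in which a block of cells shares one time scale.

**Lemma 2** *Suppose that $EM=R$, where $E$ is block lower triangular and $R$ is block upper triangular, for the same partition into $m$ blocks. Assume that each $E_{kk}$ is symmetric positive definite and that $\|R_{kk}-1\|\le1/4$. Assume also that, for some numbers $\chi_k\ge1$ and all $j<k$,*

$$\|R_{jk}\|\le\chi_j\cdots\chi_k,\qquad \|E_{kj}\|\,\|E_{jj}^{-1}\|\le\chi_j\cdots\chi_k. \tag{8}$$

*Then there is a positive diagonal $\Lambda$, scalar on each block, such that $M\Lambda\Gamma$ is stable for every block diagonal $\Gamma$ with $\|\Gamma-1\|\le1/5$, and*

$$T(M\Lambda)\le4\,\|M\|\,\|E\|^2\,\max_k\|E_{kk}^{-1}\|\,\prod_{k}(20\chi_k^2)^3. \tag{9}$$

*Proof.* Choose rates $\omega_k>0$ with $\omega_k/\omega_{k+1}=(20\chi_k\chi_{k+1})^2$, and set $\Lambda_k=\omega_k/\|E_{kk}^{-1}\|$. Fix $z\ne0$ with $\operatorname{Re}z\ge0$, and put $y_k=|z|/\omega_k$. Write

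$$E(z+M\Lambda\Gamma)\Lambda^{-1}=zE\Lambda^{-1}+R\Gamma=(1+F)D,$$

where $D$ is the block diagonal part of the middle expression.

We have $\|R_{kk}\Gamma_k-1\|\le1/2$. Hence, for a complex unit vector $x$, the number $x^*D_kx$ is within $1/2$ of $1+\alpha z$ for some $\alpha\ge1/\omega_k$. Since $|1+\alpha z|\ge\max(1,y_k)$, it follows that $\|D_k^{-1}\|\le2/\max(1,y_k)$. By (8), for $j<k$,

$$\|F_{jk}\|\le\tfrac{12}5\chi_j\cdots\chi_k\min(1,y_k^{-1}),\qquad \|F_{kj}\|\le2\chi_j\cdots\chi_k\min(1,y_j).$$

Let $w$ be the diagonal matrix equal to $w_k=\max(y_k,y_k^{-1})^{1/2}$ on block $k$. Both $w_j^{-1}w_k\min(1,y_k^{-1})$ and $w_k^{-1}w_j\min(1,y_j)$ are at most

$$(y_j/y_k)^{1/2}\le20^{-(k-j)}/(\chi_j\cdots\chi_k).$$

Summing over the block diagonals gives $\|w^{-1}Fw\|\le2\cdot\frac{12}5\cdot\frac1{19}<\frac12$. Also $\operatorname{cond}(w)\le(\omega_1/\omega_m)^{1/2}$. Thus $z+M\Lambda\Gamma$ is invertible, and

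$$\|(z+M\Lambda\Gamma)^{-1}\|\le4\|\Lambda^{-1}\|\,\|E\|\,(\omega_1/\omega_m)^{1/2}.$$

The bound is uniform, so it extends to $z=0$. This proves stability. Taking $z=-i\operatorname{Im}\lambda$ shows that the same bound holds for $1/\operatorname{Re}\lambda$, for each eigenvalue $\lambda$. Finally, $\operatorname{cond}(\Lambda)\le(\omega_1/\omega_m)\|E\|\max_k\|E_{kk}^{-1}\|$, which gives (9). ∎

### 3.2 A solution for every mixture

**Theorem 3** *Every invertible $M$ satisfies $T^*_{1/5}(M)\le C^N\operatorname{cond}(M)^8$.*

To see this, apply Gaussian elimination with complete pivoting [21]. After permuting rows and columns and changing the signs of columns, we have $M=L\operatorname{diag}(d_k)R$. Here $L$ and $R$ are unit lower and upper triangular, with entries bounded by 1. The pivots satisfy

$$0<d_{k+1}\le2d_k,\qquad d_1\le\|M\|,\qquad 1/d_N\le\|M^{-1}\|.$$

Put $E=\operatorname{diag}(d_k)^{-1}L^{-1}$. Since $|(L^{-1})_{kj}|\le2^{k-j}$, Lemma 2 applies with blocks of size one, $\chi_1=1$ and $\chi_k=2d_{k-1}/d_k$. Moreover

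$$\prod_k\chi_k\le2^N\operatorname{cond}(M),\qquad \|E\|\le C^N\|M^{-1}\|,\qquad \max_kE_{kk}^{-1}\le2^N\|M\|. \tag{10}$$

The theorem follows from (9).

### 3.3 A faster solution for typical mixtures

Theorems 1 and 3 differ by a factor $\ln N$ in the exponent. For typical mixtures it is the lower bound that is sharp.

**Theorem 4** *Let $M$ be random orthogonal or Gaussian. Then, w.h.p.:*

- *(i) there is a $1/10$-tolerant separating network with $T\le\exp(CN/\ln N)$;*
- *(ii) for any fixed $a>0$ and all $\delta\in[N^{-a},1/10]$,*
$$\frac{c}{1+a}\,\frac N{\ln N}\ \le\ \ln T^*_\delta(M)\ \le\ C\,\frac N{\ln N}. \tag{11}$$

Part (ii) follows from (i) and (4). Part (i) is proved in Appendix B, and we describe the idea here.

When a source is assigned to a cell there are nearly $N$ candidates. We can therefore obtain a pivot of order $\sqrt{\ln N}$ standard deviations, which dominates the random interactions inside a block of $b\sim c\ln N$ cells. Only $N/b$ time scales are then needed.

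Two difficulties remain. Consecutive time scales must differ by a bounded factor on average, although the successive Schur complements are ill conditioned. In addition, the same columns are examined again and again, so that they do not stay independent. We handle the first by a telescoping inequality. For the second, we draw ideal columns from an auxiliary ensemble, and then show that they can be found among the columns of a Gaussian matrix.

### 3.4 Comparison with other stability results

Fisher and Fuller [6] and Ballantine [1] show that a matrix with nonzero leading principal minors has a diagonal multiplier making its eigenvalues positive. Further sufficient conditions are given in [18], and related notions of stability are surveyed in [11]. These results concern existence. Theorem 3 is a quantitative form of the classical construction. We know of no earlier counterpart of Theorems 1 and 4, which optimize over all multipliers and permutations for a typical matrix.

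The stability of a single random matrix has been studied since May [12]. For a Gaussian matrix, confining the spectrum to a half plane has a cost exponential in $N^2$ [3, 2]. Heterogeneous additive decay rates are treated in [13]. Our problem needs a bound that is uniform over multiplicative scalings spanning exponentially large ranges, and Lemma 1 provides it.

In BSS, the stability of the Herault-Jutten network was analyzed for two sources in [19]. Theorem 2 concerns large $N$ and the activities, so it applies whatever the learning rule. Networks that have a full feedforward matrix in addition to lateral connections, such as those of [16], are not subject to (2) and escape our bounds.

## 4 Conclusion

Lateral connections suffice for fast decorrelation, but not for fast and robust separation. For a random orthogonal mixture, which is perfectly conditioned, the best robust lateral network is slower than the feedforward one by a factor $\exp(\Theta(N/\ln N))$. The logarithm in the exponent is gained by choosing which cell recovers which source.

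The results are asymptotic, and our constants are far too crude to locate the onset of the effect at practical sizes. We have proved (4) sharp only when $1/\delta$ is at most polynomial, and we have not proved (5) sharp. In particular, we leave open whether exact tuning can make $T$ polynomial. By Theorem 1, such a network would amplify some initial conditions by $\exp(cN/\ln N)$ before settling, with $c$ depending on the degree of the polynomial.

## Appendix A: proof of theorem 1

We first prove Lemma 1. For complex invariant ensembles, the eigenvalue density is a squared Vandermonde determinant times a function of the moduli [9]. We use a substitute for this fact in the real case.

### A.1 Reduction to an inequality on eigenvalues

Conjugate $X$ by an independent random orthogonal matrix, and add $\varepsilon$ times an independent Gaussian matrix. The set $\mathcal S_r$ is open and invariant under conjugation, so a bound for the resulting law passes to the limit $\varepsilon\to0$. We may thus assume that $X$ has a continuous density $p$, invariant under left and right orthogonal multiplication. Its eigenvalues are then almost surely distinct.

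Let $\mathcal T_n$ be the space of block upper triangular matrices with $n$ diagonal blocks of size two, followed by $N-2n$ of size one. For $Z\in\mathcal T_n$ put

$$W(Z)={\prod}'|\lambda_i-\lambda_j|.$$

Here and below, a prime restricts to unordered pairs of eigenvalues belonging to different blocks.

Up to a constant, $W$ is the Jacobian of the real Schur parametrization $X=OZO^T$, with $O$ taken modulo block diagonal orthogonal matrices (compare [5]). Indeed, modulo $\mathcal T_n$, the derivative in $O$ is block triangular, with diagonal parts $Y\mapsto YZ_{jj}-Z_{ii}Y$ for $i>j$. The preimages of $X$ are its invariant flags of the given type, and there are at most $N!$ of them. The area formula gives constants $\kappa_n$ such that

$$\kappa_n\int_{\mathcal T_n}pW\,dZ=\mathbb E[\text{number of invariant flags}]\le N!. \tag{A1}$$

The real eigenvalues of a matrix in $\mathcal S_r$ are positive. We group the spectrum as follows. Each nonreal eigenvalue is paired with its conjugate. The smallest unused real eigenvalue is paired with the next one if their ratio is at most $e$, and is otherwise left single; this step is repeated.

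Let $\mathcal G_n\subset\mathcal T_n$ consist of the matrices in $\mathcal S_r$ with distinct eigenvalues whose diagonal blocks carry exactly these groups. Every such grouping defines an invariant flag, so the same formula gives

$$\mathbb P(X\in\mathcal S_r)\le\sum_n\kappa_n\int_{\mathcal G_n}pW\,dZ. \tag{A2}$$

The group $SO(2)^n$ acts on $\mathcal T_n$ by left multiplication, preserving $p$ and $dZ$. Let $\overline W$ be the average of $W$ over this action. Then (A1) also holds with $\overline W$ in place of $W$. By (A2), Lemma 1 follows once we show

$$W\le\exp(CN\ln N-cN^2/r)\;\overline W\qquad\text{on }\mathcal G_n. \tag{A3}$$

Fix $Z\in\mathcal G_n$. Write $\lambda_j=e^{t_j+i\phi_j}$ and $\Phi=\sum'\max(t_i,t_j)$.

### A.2 Lower bound on $\overline W$

Let $B$ be a block of size two, with determinant $\rho^2>0$. As $B$ is multiplied by a rotation, its determinant is fixed and its trace is a sinusoid of amplitude

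$$\sqrt{(B_{11}+B_{22})^2+(B_{12}-B_{21})^2}\ \ge\ 2\rho .$$

Every pair of eigenvalues $\rho e^{\pm i\phi}$ therefore occurs on its orbit.

Choose the angles $\phi$ of the different blocks independently and uniformly. By Jensen's formula, the mean of $\ln|\lambda_i-\lambda_j|$ is then the larger of the two log-moduli, unless both eigenvalues are single. Successive singles have ratio greater than $e$, and $\sum_{l\ge1}\ln(1-e^{-l})>-1$. Hence some point of the orbit has

$$\ln W\ge{\sum}'\max(\bar t_i,\bar t_j)-N,$$

where $\bar t_i$ is the mean of the $t$'s in the block of $i$.

Replacing a real pair $t_a<t_b$ by its midpoint changes $\max(t_a,x)+\max(t_b,x)$ only if $t_a<x<t_b$, and then by at most $1/2$. These intervals are disjoint and contain the log-modulus of no other real eigenvalue. The sum above is thus at least $\Phi-N/2$.

Finally, $W$ is the absolute value of a product of resultants. As a function of the rotation angles, that product is a trigonometric polynomial of degree at most $N$ in each angle. Each of its Fourier coefficients is bounded by $\overline W$. Therefore

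$$\overline W\ge(2N+1)^{-N}e^{\Phi-2N}. \tag{A4}$$

### A.3 Upper bound on $W$

Put $w_{ij}=e^{-|t_i-t_j|+i(\phi_i-\phi_j)}$, so that $\ln W=\Phi+\sum'\ln|1-w_{ij}|$. Let $\vartheta=e^{-1/N}$. For $|w|\le1$,

$$|1-w|\le\vartheta^{-1}|1-\vartheta w|,\qquad |1-\vartheta w|\ge1/(2N).$$

At most $2N$ ordered pairs $(i,j)$, including those with $i=j$, lie in a common block. Restoring them and expanding the logarithm gives

$$\ln W\le\Phi+CN\ln N-\frac12\sum_{k\ge1}\frac{\vartheta^k}kQ_k,\qquad Q_k=\sum_{i,j}e^{-k|t_i-t_j|}\cos k(\phi_i-\phi_j). \tag{A5}$$

For a real vector $a$, let

$$q_k(a)=\sum_{i,j}a_ia_je^{-k|t_i-t_j|}=\int_{\mathbb R}\Big|\sum_ja_je^{ixt_j}\Big|^2\frac{k\,dx}{\pi(k^2+x^2)} .$$

These forms are nonnegative, and $q_2\ge q_1/2$. Also $Q_k=q_k(\cos k\phi)+q_k(\sin k\phi)\ge0$.

By (6), $\cos\phi_j>-1/5$. Hence

$$a_j:=\cos\phi_j-\tfrac12\cos2\phi_j=\tfrac12+\cos\phi_j-\cos^2\phi_j\ge\tfrac14,$$

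and it follows that

$$\frac1{16}\sum_{i,j}e^{-|t_i-t_j|}\le q_1(a)\le2q_1(\cos\phi)+\tfrac12q_1(\cos2\phi)\le2Q_1+Q_2 .$$

Again by (6), the numbers $\max_it_i-t_j$ have mean less than $r$. At least half of the $t_j$ therefore lie in an interval of length $2r$. Cut it into at most $3r$ intervals of length at most one. The Cauchy-Schwarz inequality gives $\sum_{i,j}e^{-|t_i-t_j|}\ge N^2/(12er)$.

Keeping the terms $k=1,2$ in (A5) and using (A4), we obtain (A3). This proves Lemma 1.

### A.4 From one matrix to all networks

For a fixed monomial $\Pi'$, the matrix $M\Pi'$ is similar to $U\Pi'M_0$. Lemma 1 therefore bounds the probability that $M\Pi'\in\mathcal S_r$.

Let $n_i$ be the norm of row $i$ of $M$, which is not random. For an integer $j\ge1$, let $\mathcal N_j$ be the set of matrices $P\Lambda$, with $P$ a permutation and $\Lambda$ diagonal, such that every $\ln(n_i|\Lambda_i|)$ is a multiple of $e^{-j}$ in $[-3N^2,3N^2]$. It has at most $\exp(CN(j+\ln N))$ elements.

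By (7), for a small constant $c'$, the following holds outside an event of probability $N^2e^{-N}$:

$$M\Pi'\notin\mathcal S_r\quad\text{for all integers }j,r\ge1\text{ with }r(j+\ln N)\le c'N\text{, and all }\Pi'\in\mathcal N_j. \tag{A6}$$

Each $M_{ik}/n_i$ is a coordinate of a uniform unit vector. Outside a further event of probability $N^{5/2}e^{-N}$, we thus have $|M_{ik}|\ge e^{-N}n_i$ for all $i,k$.

Now take any stable separating network, and normalize $\|\mathcal A\|=1$. We may assume $T\le e^N$, since otherwise there is nothing to prove. Write $\Pi\tau^{-1}=P\Lambda$ and $x_i=\ln(n_i|\Lambda_i|)$. Since $\mathcal A_{ii}=(MP)_{ii}\Lambda_i$, we have $x_i\le N$. Hadamard's inequality gives

$$\sum_ix_i\ge\ln|\det\mathcal A|\ge-N\ln T\ge-N^2,$$

so $x_i\ge-2N^2$.

Rounding the $x_i$ gives, for each $j\ge1$, a diagonal $\Gamma$ with $\|\Gamma-1\|\le e^{-j}$ and $P\Lambda\Gamma\in\mathcal N_j$. The matrix $MP\Lambda\Gamma$ is similar to $\mathcal A\Gamma$. Its eigenvalues have modulus at most $3/2$, and the geometric mean of their moduli is at least $1/(2T)$. The second condition in (6) thus holds with $r=\lceil\ln4T\rceil$.

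For part (i), take $j=\lceil\ln(2/\delta)\rceil$. Then $\mathcal A\Gamma$ is stable, so the first condition in (6) holds as well.

For part (ii), take $j=\lceil\ln7K\rceil$. If $z\neq0$ and $\operatorname{Re}z\ge|z|/5$, then

$$\|(z+\mathcal A)^{-1}\|=\Big\|\int_0^\infty e^{-tz}e^{-t\mathcal A}dt\Big\|\le\frac{5K}{|z|},\qquad\text{so}\qquad\|(z+\mathcal A)^{-1}\mathcal A\|\le6K .$$

Hence $z+\mathcal A\Gamma=(z+\mathcal A)\big[1+(z+\mathcal A)^{-1}\mathcal A(\Gamma-1)\big]$ is invertible. This is again the first condition in (6).

In both cases (A6) forces $r(j+\ln N)>c'N$, which gives (4) and (5). ∎

## Appendix B: proof of theorem 4

We use three standard Gaussian estimates. Let $X$ be Gaussian with $b$ columns and $H$ Gaussian with $d$ rows. Let $B$ and $\Sigma\succeq0$ be fixed, and let $\|\cdot\|_F$ be the Frobenius norm. For $t\ge1$, each of the following fails with probability at most $2e^{-t}$:

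$$\|BX\|\le\|B\|_F+(\sqrt b+\sqrt{2t})\|B\|, \tag{G1}$$

$$\|X^T\Sigma X-(\operatorname{tr}\Sigma)\mathbf 1\|\le C\Big(\sqrt{(b+t)\|\Sigma\|\operatorname{tr}\Sigma}+(b+t)\|\Sigma\|\Big), \tag{G2}$$

$$\big\|\Sigma^{1/2}(H^TH/d-\mathbf 1)\Sigma^{1/2}\big\|\le C\big(\sqrt{x\|\Sigma\|}+x\big),\qquad x=\frac{\operatorname{tr}\Sigma+t\|\Sigma\|}d. \tag{G3}$$

The first is the Gaussian Chevet inequality with concentration, and the second is Bernstein's inequality on a net of the sphere [20]. The third is Corollary 2 of [10].

Fix $c_0=1/(4\cdot33^2)$ and $\eta=c_0/64$, and put

$$b=\Big\lfloor\frac{\eta^2\ln N}{900}\Big\rfloor,\qquad\mu=30\sqrt b\le\eta\sqrt{\ln N},\qquad\nu=\frac N{\ln N},\qquad m=\Big\lfloor\frac{N-\nu}b\Big\rfloor .$$

Since $m$ is of order $N/\ln N$, our aim is the bound $T\le C^m$.

### B.1 An auxiliary ensemble

We define $N\times b$ matrices $G_1,\dots,G_m$ recursively. Divide the first $mb$ rows into blocks of size $b$. Let $A_k$ be the first $kb$ rows of $(G_1,\dots,G_k)$, and let $H_k$ be the $k$-th block of rows of $(G_1,\dots,G_{k-1})$. Define the $b\times N$ matrices

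$$\ell_k=(-H_kA_{k-1}^{-1},\ \mathbf 1_b,\ 0),\qquad E_k=(\ell_k\ell_k^T)^{-1/2}\ell_k .$$

The rows of $E_k$ are orthonormal, and $E_kG_j=0$ for $j<k$. Write $E_{kj}$ for its $b\times b$ blocks. Then $E_{kk}=(\ell_k\ell_k^T)^{-1/2}$ is positive definite, with norm at most 1. Now draw

$$G_k=\mu E_k^T+X_k, \tag{B1}$$

with $X_k$ Gaussian. Reject the draw and repeat it until $\|E_kX_k\|\le3\sqrt b$. By (G1), a draw is rejected with probability at most $2e^{-b/2}$. For the accepted draw,

$$\|E_kG_k/\mu-1\|\le1/10 . \tag{B2}$$

In particular the Schur complement $\ell_kG_k$ is invertible, and so is $A_k$.

Neither the shift nor the acceptance test involves rows beyond $kb$. By induction, *conditionally on $A_k$, the remaining rows of $(G_1,\dots,G_k)$ form a Gaussian matrix.*

### B.2 Size of the triangular factors

We show that, w.h.p., there are numbers $\chi_k\ge1$ with $\prod_k\chi_k\le C^m$ such that, for $j<k$,

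$$2\|E_jG_k\|/\mu\le\chi_k,\qquad \|E_{jj}^{-1}\|\sum_{i=j}^k\|E_{ki}\|\le\chi_j\cdots\chi_k. \tag{B3}$$

Put $\|B\|_b=\|B\|_F+\sqrt b\,\|B\|$. This is at most $2\sqrt b\,\|B\|$ when $B$ has rank at most $b$. We apply (G1)–(G3) conditionally, $O(N^2)$ times in all, with $t=10\ln N\le Cb$. Conditioning on acceptance at most doubles a failure probability, so w.h.p. all these applications succeed. In particular,

$$\|BG_k\|\le C\|B\|_b,\qquad\|H_kB\|\le C\|B\|_b, \tag{B4}$$

where $B$ is determined by $G_1,\dots,G_{k-1}$ in the first bound, and by $A_{k-1}$ in the second.

*One elimination step.* If $B$ is a left inverse of $(G_1,\dots,G_{k-1})$, determined by these matrices, then

$$B'=\begin{pmatrix}B\\0\end{pmatrix}+\begin{pmatrix}-BG_k\\\mathbf 1\end{pmatrix}(E_kG_k)^{-1}E_k \tag{B5}$$

is a left inverse of $(G_1,\dots,G_k)$. By (B2) and (B4),

$$1+\|B'\|_b\le C(1+\|B\|_b). \tag{B6}$$

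For $B=(A_{k-1}^{-1},0)$ we get $B'=(A_k^{-1},0)$. Put $\rho_0=1$ and $\rho_k=1+\|A_k^{-1}\|_b$. Then

$$\rho_k\le C\rho_{k-1},\qquad\|E_{kk}^{-1}\|=\|\ell_k\|\le C\rho_{k-1},\qquad\|E_jG_k\|\le C\mu. \tag{B7}$$

Let $a_{kj}$ be the norm $\|\cdot\|_b$ of the $j$-th block of columns of $A_k^{-1}$, with $a_{j-1,j}=0$. From (B4) and (B5),

$$\|E_{kj}\|\le C\|E_{kk}\|a_{k-1,j}\quad(k>j),\qquad a_{kj}\le a_{k-1,j}+C\rho_{k-1}\|E_{kj}\|\quad(k\ge j).$$

Set $\psi_k=C_1\rho_{k-1}\|E_{kk}\|$. For $C_1$ large, (B7) gives $\psi_k\ge2$, and induction on $k$ gives

$$a_{kj}\le\psi_j\cdots\psi_k,\qquad\|E_{kj}\|\le\psi_j\cdots\psi_k/\rho_{k-1}\qquad(j\le k).$$

The left side of the second inequality in (B3) is therefore at most $C\psi_j\cdots\psi_k\,\rho_{j-1}/\rho_k$. So (B3) holds with $\chi_k=C_2\psi_k\rho_{k-1}/\rho_k$ and $C_2$ large. It remains to prove that $\prod_k\psi_k\le C^m$.

*The telescoping inequality.* We claim that, for a constant integer $p$,

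$$\|E_{k+1,k+1}\|\ \rho_{k+p}\le C\qquad(0\le k\le m-p). \tag{B8}$$

For $k=0$ this follows from (B7). For $k\ge1$ we cut off the large singular values of $A_k^{-1}$, in the spirit of randomized low-rank approximation [7]. Let $q=C_3\ln N$, with $C_3$ large. By continuity, there is $\lambda>0$, depending only on $A_k$, such that

$$\Sigma=(A_k^TA_k+\lambda^{-1})^{-1}\quad\text{satisfies}\quad1+\operatorname{tr}\Sigma=q\lambda .$$

Note that $\|\Sigma\|\le\lambda$ and $q\lambda\ge1$. By (G2),

$$\ell_{k+1}\ell_{k+1}^T\succeq\mathbf 1+H_{k+1}\Sigma H_{k+1}^T\succeq\tfrac12q\lambda\,\mathbf 1,\qquad\text{so}\qquad\|E_{k+1,k+1}\|\le\sqrt{2/(q\lambda)}. \tag{B9}$$

Next, let $H$ consist of the $d=pb$ rows of $(G_1,\dots,G_k)$ that follow $A_k$. Choose the constant $p$ so that $d/q$ is large. Then $d\lambda\ge1$, and the right side of (G3) is at most $\lambda/2$. Hence

$$A_k^TA_k+H^TH\ \succeq\ A_k^TA_k+\frac{H^TH}{d\lambda}\ =\ \Sigma^{-1}+\frac1\lambda\Big(\frac{H^TH}d-\mathbf 1\Big)\ \succeq\ \tfrac12\Sigma^{-1}.$$

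The pseudoinverse of $\binom{A_k}H$, padded with zeros, is thus a left inverse $B$ of $(G_1,\dots,G_k)$ with $BB^T\preceq2\Sigma$. In particular $\|B\|_b\le C\sqrt{q\lambda}$.

Apply (B5) to it $p$ times. The result is a left inverse of $(G_1,\dots,G_{k+p})$ supported on the first $(k+p)b$ coordinates, so it equals $(A_{k+p}^{-1},0)$. By (B6), $\rho_{k+p}\le C\sqrt{q\lambda}$. Together with (B9), this proves (B8).

We now have $\psi_{k+1}\le C\rho_k/\rho_{k+p}$ for $k\le m-p$, and $\psi_{k+1}\le C\rho_k$ for the remaining $k$. The product telescopes to at most $C^m\rho_0\cdots\rho_{p-1}$, and the last factors are bounded by (B7). This gives the required bound.

### B.3 Decorrelation of the rows of $E$

Let $E$ be the $mb\times N$ matrix obtained by stacking the $E_k$. We show that, w.h.p.,

$$\|E\|^2\le N^{1-c_0/4}. \tag{B10}$$

Fix $j<k$. Let $V_i$ be the space of vectors supported on the first $kb$ coordinates and orthogonal to the columns of $G_1,\dots,G_i$. It has dimension $(k-i)b$, and $V_{k-1}$ is the row space of $E_k$. A row $v$ of $E_j$ lies in $V_{j-1}$. Let $P_i$ be the orthogonal projector on $V_i$, and put $v_i=P_iv$.

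For $j\le i<k$, the space $V_i$ is the orthogonal complement in $V_{i-1}$ of the range of $P_{i-1}G_i$. Hence

$$|v_{i-1}|^2-|v_i|^2\ge\frac{|G_i^Tv_{i-1}|^2}{\|P_{i-1}G_i\|^2}.$$

Condition on $G_1,\dots,G_{i-1}$. Before the acceptance test, $G_i^Tv_{i-1}$ is a shifted Gaussian vector with covariance $|v_{i-1}|^2\mathbf 1_b$. The numerator is therefore at least $b|v_{i-1}|^2/2$ with probability $1-o(1)$, uniformly in the shift. By (G1), also with probability $1-o(1)$,

$$\|P_{i-1}G_i\|\le\mu+\sqrt{(k-i+1)b}+2\sqrt b\le33\sqrt{(k-i+1)b}.$$

For the accepted draw, both bounds hold together with probability at least $1/2$. Thus

$$\mathbb E|v_i|^2\le\Big(1-\frac{c_0}{k-i+1}\Big)\mathbb E|v_{i-1}|^2 .$$

Multiplying over $i$ and summing over the rows $v$ gives $\mathbb E\|E_kE_j^T\|_F^2\le2b(k-j)^{-c_0}$. Consequently

$$\mathbb E\|E\|^4\le\mathbb E\|EE^T\|_F^2\le CN^{2-c_0},$$

and (B10) follows from Markov's inequality.

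### B.4 Finding the auxiliary columns in a Gaussian matrix

We now couple the auxiliary ensemble with an $N\times N$ Gaussian matrix $G$, so that w.h.p. the columns of $G_1,\dots,G_m$ are distinct columns of $G$.

We use the soft local times of Popov and Teixeira [17, section 4], in the following form. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $g_1,g_2,\dots$ be random vectors such that, given its predecessors, $g_j$ has density $f_j$ with respect to $\gamma$. Then the $g_j$ can be realized as the positions of distinct points of a Poisson process on $\mathbb R^N\times\mathbb R_+$ with intensity $\gamma\otimes dy$. The point at $g_j$ has height $\mathcal H_j(g_j)$, where

$$\mathcal H_j=\sum_{i\le j}\xi_if_i .$$

Given $(g_i,\xi_i)_{i<j}$, the variable $\xi_j$ is standard exponential and independent of $g_j$, which has law $f_j\gamma$.

Apply this to all the columns drawn in B.1, including the rejected ones. By (B1),

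$$f_i(g)=f(\langle v_i,g\rangle),\qquad f(x)=e^{\mu x-\mu^2/2},$$

where $v_i$ now denotes the row of $E$ used for draw $i$. It is determined by the earlier draws.

Let the columns of $G$ be the positions of the $N$ lowest Poisson points, in order of height. Then $G$ is Gaussian. W.h.p. at most $N$ points have height at most $N-\nu/2$. It therefore suffices to show that, w.h.p., every selected point lies below that level.

The expected number of rejected columns is at most $CNe^{-b/2}=o(\nu)$. So w.h.p. there are at most $N-0.9\nu$ draws. Also, w.h.p. no block is drawn more than $\ln N$ times. With (B10) and Chebyshev's inequality, it follows that w.h.p., at every draw $j$,

$$\sum_{i\le j}\xi_i\le N-\tfrac34\nu,\qquad\sum_{i\le j}\xi_i^2\le3N,\qquad\Big\|\sum_{i\le j}v_iv_i^T\Big\|\le N^{1-c_0/4}\ln N. \tag{B11}$$

Fix $j\le N$. Condition on $(g_i,\xi_i)_{i<j}$ and on $\xi_j$. These determine whether draw $j$ takes place and whether (B11) holds; suppose that both do.

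Define $\widetilde{\mathcal H}_j$ by replacing $f(x)$ with $f(\min(x,4\sqrt{\ln N}))$. It differs from $\mathcal H_j$ on a set of $\gamma$-measure at most $N^{-7}$. Its mean under $\gamma$ is at most $N-\frac34\nu$. By Cauchy-Schwarz, its Lipschitz constant is at most

$$\mu N^{4\eta}\,\sqrt{3N}\,\big(N^{1-c_0/4}\ln N\big)^{1/2}=N^{1-c_0/16+o(1)} .$$

Gaussian concentration now gives $\gamma(\mathcal H_j>N-\nu/2)\le N^{-6}$. Since $\|f_j\|_{L^2(\gamma)}=e^{\mu^2/2}\le N$, the conditional probability that $\mathcal H_j(g_j)>N-\nu/2$ is at most $N^{-2}$. Summing over $j\le N$ completes the coupling.

### B.5 End of the proof

W.h.p. there is now a permutation $P$ such that $GP$ begins with $G_1,\dots,G_m$.

We write $M=Z^{-1}G$. In the Gaussian case take $Z=\mathbf 1$ and $s_k=1$. In the orthogonal case let $Z$ be the lower triangular Cholesky factor of $GG^T$, so that $M$ is Haar distributed, and put $s_k=\sqrt{N-kb}\ge\sqrt\nu$.

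By Bartlett's decomposition [14], the entries of the Cholesky factor below the diagonal are standard normal, and its $i$-th squared diagonal entry is chi-squared with $N-i+1$ degrees of freedom. In both cases, therefore, w.h.p. and uniformly over the first $m$ blocks,

$$\|Z_{kk}/s_k-1\|=o(1),\qquad\|Z_{kj}\|=o(s_j)\quad(j<k).$$

Let $\Gamma_0$ be block diagonal, equal to $s_kZ_{kk}^{-1}$ on block $k$ and to the identity on the last $N-mb$ coordinates. Then $\|\Gamma_0-1\|=o(1)$. Put $M'=\Gamma_0^{-1}MP\Gamma_0$, and let $M'_{11}$ be its leading $mb\times mb$ part. Restricting all matrices to these coordinates, set

$$\widehat E=EZ\Gamma_0/\mu,\qquad\widehat R=EA_m\Gamma_0/\mu,\qquad\text{so that}\qquad\widehat EM'_{11}=\widehat R .$$

The diagonal blocks $\widehat E_{kk}=s_kE_{kk}/\mu$ are positive definite. Every block in column $j$ of $Z\Gamma_0$ has norm at most $s_j$, so

$$\|\widehat E_{kj}\|\,\|\widehat E_{jj}^{-1}\|\le\|E_{jj}^{-1}\|\sum_{i=j}^k\|E_{ki}\| .$$

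By (B2) and (B3), this factorization satisfies the hypotheses of Lemma 2, with $\prod_k\chi_k\le C^m$. By (B7), w.h.p. the norms of $M'$, $M'^{-1}$, $M_{11}'^{-1}$, $\widehat E$ and all the $\widehat E_{kk}^{-1}$ are at most $C^m$.

There remain $N-mb<\nu+b\le m$ cells. The Schur complement $M''=M'_{22}-M'_{21}M_{11}'^{-1}M'_{12}$ has norm at most $C^m$. So does its inverse, which is a block of $M'^{-1}$. Apply section 3.2 to $M''$, obtaining $E''M''=R''$ with blocks of size one. The required permutations and sign changes affect only the last coordinates, so they commute with $\Gamma_0$. Then

$$\begin{pmatrix}\widehat E&0\\-E''M'_{21}M_{11}'^{-1}&E''\end{pmatrix}M'=\begin{pmatrix}\widehat R&\widehat EM'_{12}\\0&R''\end{pmatrix}.$$

By (10), both triangular matrices have norm at most $C^m$, as do the inverses of the diagonal blocks on the left. Concatenate the two lists of numbers $\chi_k$, and replace the first number of the second list by a sufficiently large $C^m$. Condition (8) now also holds for pairs of blocks on opposite sides of the junction. The product of all the $\chi_k$ is still at most $C^m$.

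Lemma 2 gives $\Lambda$ with $T(M'\Lambda)\le C^m$. Since $\Lambda$ commutes with $\Gamma_0$, the separating matrix $\mathcal L=MP\Lambda$ satisfies

$$\mathcal L\Gamma=\Gamma_0\,\big[M'\Lambda\,(\Gamma_0^{-1}\Gamma\Gamma_0)\big]\,\Gamma_0^{-1}.$$

If $\Gamma$ is diagonal with $\|\Gamma-1\|\le1/10$, then $\Gamma_0^{-1}\Gamma\Gamma_0$ is block diagonal and within $1/5$ of the identity. Thus $\mathcal L$ is $1/10$-tolerant, and $T(\mathcal L)\le2T(M'\Lambda)\le\exp(CN/\ln N)$. ∎
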